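# Graphlet Kernels Are Complete on Every Slightly Perturbed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphlet kernel describes a graph by the counts of its small induced subgraphs. In the worst case, identifying an $n$-vertex graph requires subgraphs on $(1-o(1))n$ vertices. We prove that a little noise removes this obstruction for every graph. Flip each pair of vertices independently with probability $p$, where $\mathrm{polylog}(n)/n\le p\le 1/2$. With high probability, graphlets on $O(\log n)$ vertices then determine the result among all graphs. We find the required size up to a constant factor at every such noise level. For $p\ge n^{-\alpha}$ with $\alpha<1$, the graph remains determined after the counts are hashed into $O(n^2/\log n)$ buckets.

**Keywords:** Graphlet Kernel, Hashing, Information Loss, Graph Reconstruction, Smoothed Analysis

## 1. Introduction

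Shi et al. (2009) use hashing to make large graphlets practical as features. Their representation compresses a graph twice: into subgraph counts, and then into sums of counts. This paper asks when the two steps lose nothing.

Denote by $\#_H(G)$ the number of vertex sets of $G$ that induce a copy of $H$. Let $\phi_k(G)$ collect these counts for all graphlets $H$ with at most $k$ vertices, and let $\phi^c_k(G)$ keep only the connected ones. A feature map *determines* $G$ if every graph with the same features is isomorphic to $G$.

**Worst-case graphs** The reconstruction conjecture (Kelly, 1957) says that $\phi_{n-1}$ determines every graph on $n\ge3$ vertices. Small graphlets cannot do this. For every $\gamma<1$, Nýdl (1992) constructs arbitrarily large graphs that $\phi_{\lfloor\gamma n\rfloor}$ does not determine.

**Uniformly random graphs** For $G(n,1/2)$, Müller (1976) shows that $k=(1/2+\epsilon)n$ suffices, and Farhadian (2018) obtains $3\log_2n$. Demidovich et al. (2023) prove that $2\log_2n+11$ suffices and that $2\sqrt{\log_2n}$ does not. These results do not cover graphs that are sparse, clustered or otherwise structured.

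**Our Contribution** We allow an arbitrary base graph and flip each pair with probability $p$. Throughout, $n$ is sufficiently large, $L=\ln n$, and $L^{50}/n\le p\le1/2$. Put

$$\lambda=\min\Big\{\frac{\ln(np)}{\ln(1/p)},\sqrt L\Big\},\qquad \rho=1+\lambda\ln\frac{2L}{\lambda^2},\qquad \kappa=\frac L\rho. \tag{1}$$

Firstly, connected graphlets of size $O(\kappa)$ determine the perturbed graph with high probability, whatever the base graph is. The graph can be rebuilt in polynomial time from polynomially many linear statistics of the counts.

Secondly, size $\kappa/10$ fails when the base graph is empty. So $\kappa$ is the correct order, both for the worst base graph and for $G(n,p)$:

| Noise level | Order of $\kappa$ |
|---|---|
| $e^{-\sqrt{\ln n}}\le p\le 1/2$ | $\sqrt{\ln n}$ |
| $p=e^{-(\ln n)^\beta}$, fixed $1/2<\beta<1$ | $(\ln n)^\beta/\ln\ln n$ |
| $p=n^{-\alpha}$, fixed $0<\alpha<1$ | $\ln n/\ln\ln n$ |
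| $(\ln n)^{50}\le np\le n^{1/\ln\ln n}$ | $\ln n$ |

Thirdly, for $p\ge n^{-\alpha}$ the counts are redundant enough to survive hashing at a collision rate close to 100%.

**Outline** Section 2 reviews related work. Section 3 gives a deterministic condition under which graphlets determine a graph. Section 4 shows that noise enforces this condition and proves the lower bounds. Section 5 treats hashing.

## 2. Previous Work and Applications

**Complete Kernels** Gärtner et al. (2003) call a graph kernel complete if its feature map separates all isomorphism classes. Graphlet features are studied by Pržulj (2007) and by Shervashidze et al. (2009), who motivate them through reconstruction.

**Smoothed Isomorphism Testing** Perturbing a worst-case input is the method of Spielman and Teng (2004). Gaudio et al. (2025) and Anastos et al. (2024) show that perturbed graphs can be canonically labeled efficiently. Their algorithms inspect individual vertices, whereas graphlet counts are already summed over vertices. We borrow from Gaudio et al. the idea of coloring vertices by their degree modulo an integer. We know of no earlier polylogarithmic bound on the graphlet size for arbitrary base graphs.

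**Rooted Counts** Multiplying rooted counts and isolating vertices by idempotents is standard in graph algebras (Lovász, 2006). Our inversion procedure is Jennrich's simultaneous diagonalization (Harshman, 1970). The new step is to prove that very small rooted graphs already give full rank.

**Polynomials over Finite Fields** Kolaitis and Kopparty (2013) study subgraph counts of random graphs modulo a prime. We also use the footprint bound for common zeros (Geil and Høholdt, 2000), and the fact that low-degree polynomials have large rank on large subsets of the cube (Ben-Eliezer et al., 2012). The versions we need are proved below.

**Hashing** Shi et al. (2009, Theorem 2) prevent information loss by duplicating features so that some copy of each avoids collisions. They also suggest that structured features may be redundant by themselves. Section 5 proves this for graphlets.

## 3. Graphlet Kernels and Local Functions

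**Noise Model** We work with a model that includes all perturbed graphs.

**Definition 1** *A random graph on $[n]$ is $p$-smooth if its edges are independent and each has probability in $[p,1-p]$.*

Such a graph can be generated in two steps. Declare each pair *free* with probability $2p$, and decide the free pairs by fair coins. Any other pair $e$, with prescribed probability $p_e$, becomes an edge with probability $(p_e-p)/(1-2p)$.

**Local Functions** We next describe the vertex statistics whose sums are visible to the kernel.

**Definition 2** *A basic count of order $s$ assigns to $(G,v)$ the number of vertex tuples $(w_1,\dots,w_s)$ satisfying a fixed condition. The condition concerns only equalities and adjacencies among $v,w_1,\dots,w_s$, and it must force these vertices to induce a connected graph. A local function of order $s$ is a rational linear combination of basic counts of order at most $s$.*

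Constants have order $0$ and the degree has order $1$. Orders add under multiplication. The neighbor sum $(Af)(G,v)=\sum_{w\sim v}f(G,w)$ raises the order by one.

Group the tuples by their vertex set. This shows that a local function $f$ of order $s$ is a linear combination of counts of rooted connected graphlets with at most $s+1$ vertices. In particular, $\sum_vf(G,v)$ is a fixed linear function of $\phi^c_{s+1}(G)$.

A family of local functions *spans* $G$ if the vectors $f(G,\cdot)$ span $\mathbb Q^{V(G)}$.

**Lemma 3** *Suppose that a family of local functions of order $s\ge1$ spans $G$. Then $\phi^c_{3s+1}$ determines $G$. If the family is finite and integer-valued, a copy of $G$ can be computed in polynomial time from the sums*

$$\sum_v ff',\qquad \sum_v ff'f'',\qquad \sum_v f\cdot Af', \tag{2}$$

*where $f,f',f''$ range over the family.*

**Proof** For each vertex $u$, choose a local function $f_u$ of order $s$ such that $f_u(G,\cdot)$ is the indicator of $u$. Let $\phi^c_{3s+1}(G')=\phi^c_{3s+1}(G)$. The two graphs have equally many vertices, so $Q_{uw}=f_u(G',w)$ is a square matrix. Comparing the sums of $f_uf_v$, $f_u^3$ and $f_u\cdot Af_v$ in the two graphs gives

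$$QQ^\top=I,\qquad \sum_wQ_{uw}^3=1,\qquad QA_{G'}Q^\top=A_G,$$

where $A_G$ is the adjacency matrix. A unit vector whose cubes sum to one is a standard basis vector. Hence $Q$ is a permutation matrix, and $G'\cong G$.

For the algorithm, use the Gram matrix in (2) to select $n$ independent functions. Let $P$ be the unknown invertible matrix whose rows are their values. For each selected $f$ we can compute

$$(P\,\mathrm{diag}(f)P^\top)(PP^\top)^{-1}=P\,\mathrm{diag}(f)P^{-1}.$$

These rational matrices are simultaneously diagonalizable. Their tuples of joint eigenvalues are the columns of $P$, which are distinct integer vectors. Exact linear algebra therefore recovers $P$ up to the order of its columns. The last sums in (2) give $PA_GP^\top$, and hence $A_G$. ■

## 4. Analysis

The main result is that noise makes small local functions span any graph.

**Theorem 4 (Completeness)** *There is an absolute constant $C$ with the following property. For each $n$ and $p$ there is a family of at most $n^{26}$ integer-valued local functions, of some order $s\le C\kappa$, which spans any given $p$-smooth graph $G$ with probability at least $1-e^{-L^2/10}$. On this event $\phi^c_{3s+1}$ determines $G$ among all graphs, and a copy of $G$ can be computed in polynomial time from $n^{O(1)}$ fixed linear functions of $\phi^c_{3s+1}(G)$.*

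The family does not depend on the base graph. At the lowest noise level, only $n\,\mathrm{polylog}(n)$ pairs are flipped.

The base graph can contribute far more to a count than the noise does. We therefore work modulo $3$, where magnitudes play no role. We first make a few vertices linearly independent, then extend this to a prescribed set of vertices, and finally let the graph supply the prescribed sets itself.

### 4.1 Patterns

We need many rooted graphs that are sparse enough to occur among the free pairs.

**Lemma 5** *There is a family $\mathcal F$ of $D$ pairwise non-isomorphic connected rooted graphs, each with $r$ non-root vertices and $d$ edges, such that:*

1. *the root has degree one;*
2. *any set $W$ of non-root vertices spans, together with the root, at most $(1+\lambda/2)|W|$ edges;*
3. *$L^{10}\le D\le(np)^{1/4}$ and $2^d\le D^{0.76}$;*
4. *$r=O((\ln D)/\rho)$.*

**Proof** Put $\lambda_0=\lambda/1000$.

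Suppose first that $\lambda_0\ln L<20$, so that $\rho=O(1)$. Let $r=d=\lceil12\ln L\rceil$ and $D=\lceil2.5^r\rceil$. By Cayley's formula there are at least $r^{r-1}/r!\ge D$ non-isomorphic rooted trees on $r$ vertices. Take $D$ of them, and join a new root to the old root of each. Since $L^{10}\le D\le L^{12}$ and $2<2.5^{0.76}$, all four properties hold.

Now suppose that $\lambda_0\ln L\ge20$. Set

$$(\Delta,\ell)=\begin{cases}(\lfloor\lambda_0\rfloor,1)&\text{if }\lambda_0\ge1,\\(1,\lceil1/\lambda_0\rceil)&\text{otherwise,}\end{cases}\qquad M=\lfloor\sqrt L/\Delta\rfloor,\quad t=5M\Delta,\quad r=2\ell t.$$

Then $\lambda_0/2\le\Delta/\ell\le\lambda_0$. Start from the path $0,1,\dots,r$, rooted at $0$. Join each of the $t$ vertices $\ell(t+1),\ell(t+2),\dots,2\ell t$ by *chords* to $\Delta$ vertices of $\{1,\dots,\ell t-1\}$. Property 1 holds, and $d=r+\Delta t\le3\ell\Delta t$.

For property 2, charge each edge to its larger endpoint. If $\ell=1$, a vertex receives at most $1+\Delta$ edges. If $\Delta=1$, split $W$ into maximal runs of consecutive integers. A run of length $a$ starting at $1$ receives $a$ path edges and at most $a/\ell$ chords. Any other run receives $a-1$ path edges and at most $1+a/\ell$ chords. In all cases the total is at most $(1+\lambda_0)|W|$.

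The construction gives $\binom{\ell t-1}{\Delta}^t\ge(4M)^{\Delta t}$ labeled graphs. Those isomorphic to a given one arise by relabeling it along a Hamilton path from the root. If $c(w)$ chords meet $w$, a non-backtracking walk has at most $1+c(w)\le2^{c(w)}$ continuations at $w$. A random such walk thus follows each Hamilton path with probability at least $4^{-\Delta t}$, so there are at most $4^{\Delta t}$ of these paths. We can therefore keep $D=M^{\Delta t}$ non-isomorphic rooted graphs. Note that

$$\sqrt L\le\ln D=5M\Delta^2\ln M\le\frac{5L\ln M}{M}.$$

- If $\lambda_0\ge1$, then $np\ge\sqrt n$, $M\ge1000$ and $M\ge500\sqrt L/\lambda$.
- If $\lambda_0<1$, then $M=\lfloor\sqrt L\rfloor$, $\ell\le(\ln L)/10$ and $\ln(np)\ge L\lambda/(1+\lambda)\ge L/\ln L$.

In both cases we obtain

$$\ln D\le\tfrac14\ln(np),\qquad \ln M\ge3\ell\ln4,\qquad \rho\le4\lambda\ln M.$$

The middle inequality gives $D\ge4^d$, which completes property 3. Property 4 follows from $(\ln D)/r=\Delta\ln M/(2\ell)\ge\lambda_0(\ln M)/4$. ■

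Property 3 implies $r\le d\le L$. Fix this family and put

$$q=\lceil D^{1/5}\rceil,\qquad j=\lceil4L/\ln q\rceil .$$

Then

$$L^2\le q\le np/4,\qquad j\le\min\{L,\ 25L/\ln D\},\qquad jr=O(\kappa). \tag{3}$$

### 4.2 A Few Vertices

Fix a set $X\subseteq[n]$ with $|X|\ge n/4$. For $u\in X$ and $F\in\mathcal F$, let $x_F(u)$ count modulo $3$ the subgraphs of $G[X]$ that are copies of $F$ rooted at $u$. These copies need not be induced. Write $x(u)=(x_F(u))_F\in\mathbb F_3^D$.

**Lemma 6** *For each fixed $U\subseteq X$ of size $q$, the vectors $x(u)$, $u\in U$, are linearly independent with probability at least $1-e^{-L^2/2}$.*

**Proof** A *flower* at $u\in U$ consists of one copy $P_F$ of each $F\in\mathcal F$, rooted at $u$ and made of free pairs. These copies, called petals, must be vertex-disjoint except for $u$, with all their other vertices in $X\setminus U$.

We first show that flowers exist. Let $m=\lfloor n/(10DL^2r)\rfloor$. For each $F$ we make $\lceil L^2\rceil$ trials. A trial reserves $m$ vertices of $X\setminus U$ for each non-root vertex of $F$. There is room to make all reserved sets disjoint.

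Let $N$ count the copies of $F$ made of free pairs, rooted at $u$, that respect the reservations of one trial. Group pairs of copies by the set $W$ on which they agree. Property 2 gives

$$\frac{\mathbf E N^2}{(\mathbf EN)^2}\le\sum_W\big(mp^{1+\lambda/2}\big)^{-|W|}=\Big(1+\frac1{mp^{1+\lambda/2}}\Big)^r .$$

By (1) we have $p^{\lambda/2}\ge(np)^{-1/2}$. Thus $mp^{1+\lambda/2}\ge(np)^{1/4}/(20L^3)\ge2r$, the ratio is below $2$, and the trial succeeds with probability at least $1/2$. The trials for a given $u$ are independent. So every $u\in U$ has a flower, except with probability $qD2^{-L^2}$.

Condition on a set of free pairs for which this holds. Fix a nonzero $c\in\mathbb F_3^U$, choose $u$ with $c_u\ne0$, and choose a flower at $u$. Condition on the state of every pair that is not an edge of this flower. What remains is a uniform vector $z\in\{0,1\}^{Dd}$ of coins. Each sum

$$\Phi_F(z)=\sum_{u'\in U}c_{u'}x_F(u')$$

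is a multilinear polynomial of degree at most $d$.

A term of degree $d$ comes from a copy of $F$ that is rooted in $U$ and lies entirely in the flower. Its root must be $u$. Removing the root leaves it connected, so it lies in one petal. Having $d$ edges, it equals that petal, which must be $P_F$. Consequently

$$\Phi_F(z)=c_u\prod_{e\in P_F}z_e+(\text{terms of degree less than }d). \tag{4}$$

The base graph affects only the lower-order terms.

Let $\mathcal Z$ be the set of common zeros of the $\Phi_F$. On $\mathcal Z$, equation (4) and $z_e^2=z_e$ express any multilinear monomial containing a whole petal through monomials of smaller degree. By induction, the $(2^d-1)^D$ multilinear monomials containing no whole petal span all functions on $\mathcal Z$. Hence $|\mathcal Z|\le(2^d-1)^D$, and

$$\mathrm P(z\in\mathcal Z)\le(1-2^{-d})^D\le e^{-D^{0.24}}.$$

A union bound over $c$ leaves a total failure probability of at most $qD2^{-L^2}+3^qe^{-D^{0.24}}\le e^{-L^2/2}$. ■

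### 4.3 Many Vertices

Fix also a set $Y$ disjoint from $X$. For $v\in Y$ put

$$y(v)=\sum_{u\in X,\ u\sim v}x(u)\in\mathbb F_3^D .$$

Denote by $\nu(y)$ the vector of all monomials of degree at most $j$ in the coordinates of $y$.

**Lemma 7** *The vectors $\nu(y(v))$, $v\in Y$, are linearly independent with probability at least $1-e^{-L^2/9}$.*

**Proof** By Chernoff's bound, a given $v\in Y$ forms free pairs with at least $q$ vertices of $X$, except with probability $e^{-np/16}$. Let $U_v$ consist of the first $q$ of them. This set is independent of $G[X]$, so Lemma 6 applies to it. Outside an event of probability $n(e^{-np/16}+e^{-L^2/2})$, every $U_v$ exists and has linearly independent vectors $x(u)$.

Assume this, and condition on everything except the coins of the pairs $vu$ with $v\in Y$ and $u\in U_v$. The vectors $y(v)$ are now independent random variables of the form

$$y(v)=a_v+\sum_{u\in U_v}z_u\,x(u),\qquad z\text{ uniform in }\{0,1\}^q,$$

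with $a_v$ fixed. By linear independence, each $z_u$ is an affine function of $y(v)$. Every monomial of degree $j$ in $z$ is therefore a linear function of $\nu(y(v))$.

Fix a subspace $E$ of dimension at most $n$, and let $\mathcal Z=\{z:\nu(y(v))\in E\}$. Put $t=\lceil q/4\rceil$. By the lemma of Sauer (1972), a subset of $\{0,1\}^q$ with more than $\sum_{i<t}\binom qi$ elements takes all $2^t$ values on some $t$ coordinates.

Suppose $\mathcal Z$ were that large. The $\binom tj$ multilinear monomials of degree $j$ in these coordinates would then be linearly independent on $\mathcal Z$. They are linear functions of a vector in $E$, so $\binom tj\le n$. But (3) gives

$$\binom tj\ge\Big(\frac q{4L}\Big)^j\ge q^{j/3}>n .$$

Hence $|\mathcal Z|\le\sum_{i<t}\binom qi\le2^qe^{-q/8}$, by Hoeffding's inequality.

Now reveal the $y(v)$ one at a time, and take $E$ to be the span of the earlier vectors $\nu(y(\cdot))$. The total failure probability is at most $n(e^{-np/16}+e^{-L^2/2}+e^{-L^2/8})\le e^{-L^2/9}$. ■

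### 4.4 Coloring by Degrees

Local functions cannot refer to prescribed sets $X$ and $Y$. We replace these sets by classes of the coloring $\sigma(v)=\deg(v)\bmod3$. The third class absorbs the dependence between the coloring and the graph.

**Lemma 8** *Let $|Z|\ge n/4$, and let $B$ be an event that depends only on the pairs disjoint from $Z$. For every $\tau\in\mathbb F_3^n$,*

$$\mathrm P(B\text{ and }\sigma=\tau)\le2\cdot3^{-n}\,\mathrm P(B).$$

**Proof** Condition on the pairs disjoint from $Z$, and let $\omega=e^{2\pi i/3}$. For $\xi\in\mathbb F_3^n$ we have $\sum_v\xi_v\deg(v)=\sum_{uv\in E(G)}(\xi_u+\xi_v)$. Each pair $e=uv$ meeting $Z$ with $\xi_u+\xi_v\ne0$ contributes to $|\mathbf E\,\omega^{\langle\xi,\sigma\rangle}|$ the factor

$$\sqrt{1-3p_e(1-p_e)}\le e^{-p/2}.$$

Let $\xi$ have $a$ nonzero entries. If $\xi$ vanishes on at least half of $Z$, there are at least $an/8$ such pairs. Otherwise at least $n/16$ vertices of $Z$ share a nonzero value, which gives at least $n^2/600\ge an/600$ such pairs. By Fourier inversion, the conditional probability of $\sigma=\tau$ is at most

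$$3^{-n}\big(1+2e^{-np/1200}\big)^n\le2\cdot3^{-n}.\qquad ■$$

**Proof of Theorem 4** For $i\in\{0,1,2\}$ put $\chi_i(v)=1-(\deg(v)-i)^2$. This is a local function of order $2$, and modulo $3$ it indicates $\sigma(v)=i$. Define

$$x^i_F(u)=\sum_K\prod_{w\in V(K)}\chi_i(w),\qquad y^i_F=Ax^i_F,$$

where $K$ runs over the copies of $F$ in $G$ rooted at $u$. Both functions are integer-valued. Write the sum over copies as a sum over embeddings divided by the number of rooted automorphisms, and expand the product. This shows that $y_F^i$ is local of order $3r+3$.

Our family consists of the functions

$$\chi_{i+1}\cdot\big(\text{a monomial of degree at most } j\text{ in }(y_F^i)_{F\in\mathcal F}\big),\qquad i\in\{0,1,2\}, \tag{5}$$

with indices modulo $3$. By (3), their order is $s=2+j(3r+3)=O(\kappa)$, and their number is at most $3(D+1)^j\le n^{26}$.

Call $\tau$ balanced if each of its classes has at least $n/4$ vertices. By Lemma 8 with $Z=[n]$ and Hoeffding's inequality, $\sigma$ is unbalanced with probability at most $6e^{-n/72}$.

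For balanced $\tau$, let $B_{\tau,i}$ be the event that the conclusion of Lemma 7 fails for $X=\tau^{-1}(i)$ and $Y=\tau^{-1}(i+1)$. This event depends only on pairs disjoint from $Z=\tau^{-1}(i+2)$. Lemmas 7 and 8 give

$$\sum_{\tau\text{ balanced}}\sum_i\mathrm P(B_{\tau,i}\text{ and }\sigma=\tau)\le6e^{-L^2/9}.$$

So with probability at least $1-e^{-L^2/10}$, the coloring $\sigma$ is balanced and no $B_{\sigma,i}$ occurs.

In that case consider the matrix of values of (5), with one column per vertex. Modulo $3$ it is block diagonal, with one block per color class. Each block has the independent columns $\nu(y(v))$ of Lemma 7. The matrix thus has rank $n$ over $\mathbb F_3$, and therefore over $\mathbb Q$. Lemma 3 completes the proof. ■

### 4.5 Lower Bounds

The graphlet size in Theorem 4 is optimal up to a constant factor. The range of noise is optimal up to a polylogarithmic factor.

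**Theorem 9** *In each of the following cases, $\phi_k$ determines $G$ with probability $o(1)$.*

1. *$G$ is any $p$-smooth graph and $1\le k\le\sqrt L$.*
2. *$G=G(n,p)$ and $1\le k\le\kappa/10$.*
3. *$2\le k\le n/2-1$, and $G$ arises from a suitable base graph by flipping each pair with probability $o(1/(kn))$.*

Together with Theorem 4, case 1 shows that for $p\ge e^{-\sqrt L}$ the answer is $\Theta(\sqrt{\ln n})$ for *every* base graph.

**Proof** First, $\phi^c_k$ determines $\phi_k$. If $H$ is the disjoint union of $H_1$ and $H_2$, then $\#_{H_1}\#_{H_2}$ is a positive multiple of $\#_H$ plus a combination of other counts. These other graphlets have fewer vertices, or equally many vertices and more edges. Induction proves the claim.

Suppose that, with probability $1-o(1)$, all connected graphlets of $G$ of size at most $k$ belong to a fixed list of at most $\sqrt n$ types. Graphs with this property have at most $(n^k+1)^{\sqrt n}\le e^n$ different feature vectors, since $k\le L$. Hence at most $e^nn!$ of them are determined. Each has probability at most $(1-p)^{\binom n2}$, so their total probability is $o(1)$.

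In case 1, the list of all graphs on at most $k$ vertices will do, since $k2^{k^2/2}\le\sqrt n$. This also covers case 2 when $\lambda=\sqrt L$.

In the rest of case 2 we have $n=p^{-(1+\lambda)}$ and $p\le e^{-\sqrt L/2}$. Say that a connected graph with $v$ vertices and $v-1+a$ edges has excess $a$. By choosing a spanning tree first, we see that at most $k4^k\binom{k^2}a$ types have $v\le k$ and excess $a$. Each has at most $n^vp^{v-1+a}\le p^{a-1-\lambda k}$ copies in expectation.

Take $a_0=\lceil2\lambda k\rceil+4$. We have $k4^k\le\sqrt n$ and $k^2\le p^{-1/4}$. So the expected number of connected subgraphs with at most $k$ vertices and excess $a_0$ is at most

$$p^{3a_0/4-1-\lambda k-(1+\lambda)/2}\le p=o(1).$$

A subgraph of larger excess contains one of excess $a_0$. It thus suffices to list the types of excess below $a_0$. With $\theta=\lambda^2/(2L)\le1/2$, their number is at most

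$$k4^k\,\theta^{-a_0}(1+\theta)^{k^2}\le\exp\big(k\ln4+2k\rho+\theta k^2+O(\ln L)\big)\le\sqrt n .$$

Here we used $k\le k\rho\le L/10$ and $1/L\le\lambda\le\rho/\ln2$.

In case 3, let the base graph have a component $C_{2k+2}$. With probability $1-o(1)$ no flipped pair meets it. Replacing it by two copies of $C_{k+1}$ preserves $\phi_k^c$ and changes the number of components. ■

## 5. Hashing and Information Loss

Let $h$ assign each graphlet independently and uniformly to one of $b$ buckets. The hashed feature map of Shi et al. (2009) is

$$\bar\phi_i(G)=\sum_{H:\ |V(H)|\le k,\ h(H)=i}\#_H(G),\qquad i=1,\dots,b .$$

**Theorem 10** *Fix $\alpha<1$ and let $p\ge n^{-\alpha}$. Let $s$ be as in Theorem 4, and let $k\ge7s+5$ and $2\le b\le n^2$. If $n$ is large in terms of $\alpha$, then on the event of Theorem 4 the following hold.*

1. *Every graph $G'\not\cong G$ differs from $G$ in at least $n^3$ coordinates of $\phi_k$.*
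2. *For every such $G'$, we have $\mathrm P_h\big(\bar\phi(G')=\bar\phi(G)\big)\le n^{-b/6}$.*

By a union bound, $b=\lceil3n^2/\ln n\rceil$ buckets determine $G$ among all $n$-vertex graphs, except with probability $e^{-n^2/7}$ over $h$. Among graphs with at most $m\le n^2/13$ edges, $13m$ buckets suffice.

The first bound is within a factor $O(k)$ of the best possible. Each bucket holds an integer in $[0,n^k]$, so determining most graphs requires $b=\Omega(n^2/(k\ln n))$.

For learning, draw a base graph and a label from any distribution, and then perturb the graph. With $b=\lceil3n^2/\ln n\rceil$, almost every $h$ allows the isomorphism class to be recovered from $\bar\phi$ with probability $1-o(1)$. For a bounded loss, the best predictor on $\bar\phi$ is therefore within $o(1)$ of the best isomorphism-invariant predictor on the whole perturbed graph.

**Proof** Since $p\ge n^{-\alpha}$, we have $\rho\to\infty$ and $s=o(L)$.

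Local functions of order $s$ span $G$, so at least $n$ rooted graphlets with at most $s+1$ vertices occur in $G$. These give at least $n/(s+1)$ unrooted types. Fix one occurrence of each type, and take the union of the vertex sets of any ordered quadruple of these occurrences.

A union has at most $a=4s+4$ vertices, and hence at most $2^a$ induced subgraphs. Each type of union therefore arises from at most $2^{4a}$ quadruples. So $G$ contains $n^{4-o(1)}$ or more different graphlets with at most $a$ vertices.

Let $\mathcal D$ be the set of graphlets with at most $7s+5$ vertices whose counts in $G$ and $G'$ differ. Suppose $|\mathcal D|<n^3$. The members of $\mathcal D$ have at most $n^{3+o(1)}$ induced subgraphs in total. Hence some $H$ with at most $a$ vertices occurs in $G$ but in no member of $\mathcal D$. In particular $\#_H(G)=\#_H(G')>0$.

Let $H'$ have at most $3s+1$ vertices. Grouping pairs of vertex sets by their union expresses $\#_H\#_{H'}$ as a linear combination of counts of graphlets that contain $H$ and have at most $7s+5$ vertices. None of these lies in $\mathcal D$, so the product agrees on $G$ and $G'$. Dividing by $\#_H$ gives $\#_{H'}(G)=\#_{H'}(G')$. Lemma 3 now yields $G'\cong G$, a contradiction. This proves the first claim.

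For the second, let $\phi_k(G)-\phi_k(G')$ have $T\ge n^3$ nonzero entries. Form $\lfloor b/2\rfloor$ disjoint pairs of buckets. Reveal which pair, if any, receives each nonzero entry, and let $N_i$ be the number received by pair $i$.

The difference between the two bucket sums of a pair is a sum of $N_i$ nonzero numbers with independent uniform signs. By Erdős (1945), it vanishes with probability at most

$$\binom{N_i}{\lfloor N_i/2\rfloor}2^{-N_i}\le(1+N_i)^{-1/2}.$$

These events are conditionally independent across pairs.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). For nonnegative decreasing functions of distinct counts, the expectation of the product is thus at most the product of the expectations. Since $N_i$ is binomial with mean $2T/b$, we also have $\mathbf E(1+N_i)^{-1}\le b/(2T)\le1/n$. By Jensen's inequality, the collision probability is at most $n^{-\lfloor b/2\rfloor/2}\le n^{-b/6}$. ■

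## 6. Discussion

The graphs that defeat small graphlets are unstable under noise. After $n\,\mathrm{polylog}(n)$ random flips, any graph is determined with high probability by graphlets of logarithmic size, and more noise lowers the size according to (1).

The results concern exact counts, and they do not claim reconstruction from a modest number of sampled graphlets. The polynomial-time inversion uses unhashed statistics, while Theorem 10 gives identifiability only. We have not optimized the exponent $50$ or the constant $C$. The leading constant for the worst base graph and the behavior at $p=\Theta(1/n)$ are not settled here.

## References

M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.

I. Ben-Eliezer, R. Hod, and S. Lovett. Random low-degree polynomials are hard to approximate. *Computational Complexity*, 21, 2012.

Y. Demidovich, Y. Panichkin, and M. Zhukovskii. Reconstruction of graph colourings. arXiv:2308.01671, 2023.

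P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

A. Farhadian. Almost every $n$-vertex graph is determined by its $3\log_2 n$-vertex subgraphs. arXiv:1805.05387, 2018.

T. Gärtner, P. Flach, and S. Wrobel. On graph kernels: Hardness results and efficient alternatives. In *COLT*, 2003.

J. Gaudio, M. Z. Rácz, and A. Sridhar. Average-case and smoothed analysis of graph isomorphism. *Annals of Applied Probability*, 35, 2025.

O. Geil and T. Høholdt. Footprints or generalized Bezout's theorem. *IEEE Transactions on Information Theory*, 46, 2000.

R. A. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16, 1970.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

P. J. Kelly. A congruence theorem for trees. *Pacific Journal of Mathematics*, 7, 1957.

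P. G. Kolaitis and S. Kopparty. Random graphs and the parity quantifier. *Journal of the ACM*, 60, 2013.

L. Lovász. The rank of connection matrices and the dimension of graph algebras. *European Journal of Combinatorics*, 27, 2006.

V. Müller. Probabilistic reconstruction from subgraphs. *Commentationes Mathematicae Universitatis Carolinae*, 17, 1976.

V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Mathematics*, 108, 1992.

N. Pržulj. Biological network comparison using graphlet degree distribution. *Bioinformatics*, 23, 2007.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, and K. Borgwardt. Efficient graphlet kernels for large graph comparison. In *AISTATS*, 2009.

Q. Shi, J. Petterson, G. Dror, J. Langford, A. Smola, and S. V. N. Vishwanathan. Hash kernels for structured data. *Journal of Machine Learning Research*, 2009.

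D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.
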